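# Blind Causal Information Splitting: Prime Factorization of Separable Proxies from a Single Environment

Claude

*Autonomous unpublished manuscript*

## Abstract

When the causes and effects of a label are hidden, a measured proxy can mix information that survives a distribution shift with information that does not. Causal information splitting extracts some of the stable part, using another proxy that is known to be clean. We ask whether the training distribution determines the parts themselves when the mixing is invertible but otherwise arbitrary. Assume that the classes overlap, that the proxies have a joint density within each class (discrete proxies qualify), and that no function of one proxy is reproduced exactly by the others. We prove that the information shared by the proxies then has a unique factorization into primes if and only if it contains no two Gaussian factors with equal covariances. Every split into two parts that are independent given the label is a partition of these primes. No smoothness or knowledge of dimensions is needed. The primes give the largest set of features that clean proxies can certify as stable. A second theorem allows arbitrary dependence among finite-valued hidden variables with full support: one invertibly mixed proxy with suitably noisy components can be unmixed using one full-rank auxiliary variable. All results concern population distributions.

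## 1 Introduction

A predictor is reliable in a new environment only if the relationships it has learned still hold there. Causal models indicate which relationships to trust, provided that the relevant variables are measured one at a time. Many measurements do not meet this condition. A radiograph records both the patient's disease and the hospital's equipment, and no choice of pixels needs to separate the two.

**Proxies and Information Splitting.** Mazaheri et al. (2023) study this difficulty in the Proxy-based Environmental Robustness (PER) setting, where the causes and effects of a label $Y$ are seen only through proxies. They call a proxy *separable* if it is an invertible function of one noisy component per hidden parent. Their method, causal information splitting (CIS), trains a model to predict a known good proxy from an ambiguous one and uses the prediction as a feature. Their benchmark is an oracle that is handed the good component directly.

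This raises a basic question. Is the oracle's component determined by the training distribution? CIS finds only what the clean proxy happens to predict. It cannot start if every proxy is ambiguous, and its analysis needs the good and bad hidden variables to be independent given $Y$.

**Contributions.** We show that separability usually determines the components, up to noise that is private to one proxy and up to the grouping of indivisible pieces.

Theorem 1 treats components that are independent given $Y$. Under class overlap, existence of densities and absence of exactly shared information, the proxies have a unique **prime factorization** if and only if they contain no **Gaussian twins**. The components may be discrete, continuous or of mixed type, and their number and dimensions are unknown. For discrete proxies the Gaussian exception cannot occur.

Theorem 2 uses the primes to find the largest feature set that a given list of clean proxies certifies as stable. It matches the oracle if every good prime appears in a clean proxy and private noise carries no label information. It can do so in cases where all CIS features are independent of $Y$.

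Theorem 3 removes independence, and needs no label and no clean proxy. Let the hidden variables be finite-valued, with any joint distribution of full support. A separable proxy whose components satisfy a noise condition is then unmixed by its joint law with a single full-rank auxiliary variable, which need not be separable. With prime numbers of states (binary variables, for example), full-rank channels and a label that distinguishes the hidden configurations, the hidden variables themselves are identified (Corollary 1).

Both factorization theorems come from one construction. An auxiliary prediction task yields coordinates in which every admissible nonlinear split acts as an orthogonal projection.

## 2 Related Work

Invariant prediction and invariant risk minimization use several training environments to find stable features (Peters et al., 2016; Arjovsky et al., 2019). Proxy methods for domain adaptation also use data beyond a single source domain (Tsai et al., 2024). We work with one environment, as do Mazaheri et al. (2023).

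Linear mixtures of independent sources are identifiable apart from Gaussian sources (Darmois, 1953; Skitovich, 1953; Comon, 1994), and there is a version for independent subspaces (Gutch and Theis, 2012). Nonlinear mixtures are not identifiable from one view (Hyvärinen and Pajunen, 1999). The result closest to Theorem 1 is due to Gresele et al. (2019). It unmixes two noisy views of scalar sources under smooth invertible mixing and a rank condition on derivatives of the log-density. Hyvärinen and Morioka (2017) and Hälvä et al. (2021) give related sufficient conditions for temporally or spatially structured sources, and Han et al. (2026) identify subspaces by nonlinear multi-view CCA. Theorem 1 involves no derivatives, and its condition is both necessary and sufficient within its setting. Algebraic precedents include unique factorization of relational structures (McKenzie, 1971) and of metric measure spaces (Evans and Molchanov, 2017).

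For dependent discrete hidden variables, Kivva et al. (2021), Lee and Gu (2025) and Zhang et al. (2026) obtain identification from the pattern of parents of the measurements. For binary hidden variables and unrestricted mechanisms, Lee and Gu show that the sets of children must not be nested. Morioka and Hyvärinen (2024) use smooth mixtures of groups of variables with pairwise interactions. In Theorem 3, every observed variable may depend on every hidden one.

We borrow four tools. Extracting eigenfunctions and regressing out functions of earlier ones is the idea behind extended slow feature analysis (Sprekeler et al., 2014; see also Singer and Coifman, 2008). Lemma 3 is a Darmois–Skitovich argument in the Hessian form of Theis (2004). Lemma 4 is due to Lewis (1978), with uniqueness as in Schechtman and Zvavitch (2001). Corollary 1 uses the standard diagonalization of three-way arrays (Kruskal, 1977; Leurgans et al., 1993). We include proofs of everything that we use from these sources.

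## 3 Background

**General Notation.** Random variables take values in standard Borel spaces, and null sets are ignored. Bold letters denote tuples, and $\mathbf V_{-i}$ omits entry $i$. We write $A\equiv A'$ if each variable is a function of the other. The variable $A\wedge A'$ generates the intersection of their $\sigma$-fields. For an orthogonal projection $E$, we put $E^\perp=I-E$.

**Independence.** Suppose that $G\perp B$, that $G'$ is a function of $G$, and that $B'$ is a function of $B$. Integrating out $B'$ shows that, for integrable $h$,

$$\mathbb E[h(G',B')\mid G]=\mathbb E[h(G',B')\mid G'],\qquad\text{and hence}\qquad G\wedge(G',B')\equiv G'. \tag{1}$$

**Dropout.** A **dropout copy** of $U$ equals $U$ with probability $\alpha\in(0,1)$ and a null symbol $\varnothing$ otherwise. Different copies drop out independently.

## 4 Setting

We observe a finite-valued label $Y$ and proxies $\mathbf V=(V_1,\dots,V_n)$, with $n\ge2$. Let $P_y$ be the law of $\mathbf V$ given $Y=y$. A constant $Y$ gives the unlabeled problem. Sections 5 and 6 assume the following.

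- **(A1) Overlap.** The laws $P_y$ have the same null sets.
- **(A2) Densities.** Under each $P_y$, the pair $(V_i,\mathbf V_{-i})$ has a density $k_i^y$ relative to the product of its two marginals.
- **(A3) Noise.** Under each $P_y$, the variable $V_i\wedge\mathbf V_{-i}$ is constant.

Assumption (A2) holds for discrete proxies, for proxies with a joint density, and whenever $\mathcal I(V_i:\mathbf V_{-i}\mid Y)<\infty$. Assumption (A3) says that there is no common information in the sense of Gács and Körner (1973). It holds if the joint density is everywhere positive, or if all components are dropout copies.

In PER, a hidden variable is *bad* if it is a collider between $Y$ and a shifting mechanism, and *good* otherwise. The bad variables are independent of the good ones given $Y$. Collecting the good and bad components of each separable proxy therefore gives an instance of the following definition.

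**Definition 1.** A **splitting** is a pair of tuples $(\mathbf G,\mathbf B)$, where $G_i$ and $B_i$ are functions of $V_i$, such that

$$\mathbf G\perp\mathbf B\mid Y\qquad\text{and}\qquad V_i\perp\mathbf V_{-i}\mid G_i,B_i,Y\quad\text{for every } i.$$

The second condition is automatic when $V_i\equiv(G_i,B_i)$. It also allows the proxy to contain further private noise.

**Challenges in Blind Splitting.** Noise that is private to one proxy can be assigned to either side, so it cannot be identified. We remove it with the **isolation function** of the other proxies,

$$S_i^y=P_y(\mathbf V_{-i}\in\cdot\mid V_i),\qquad S_i=(S_i^y)_y .$$

This is the ideal output of the auxiliary task of predicting $\mathbf V_{-i}$ from $V_i$ within each class. It satisfies $V_i\perp\mathbf V_{-i}\mid S_i,Y$. The remaining difficulty is that two splittings might cut $S_i$ in unrelated nonlinear ways.

## 5 Unique Splitting

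### 5.1 Canonical Coordinates

A **kernel** on a probability space with measure $\mu$ is a bounded, nonnegative, symmetric function $a(x,x')$ whose integral operator $A$ is nonzero and positive semidefinite. It is **irreducible** if no set $D$ with $0<\mu(D)<1$ has $a=0$ almost everywhere on $D\times D^c$.

A pair $(G,B)$ of functions of $x$ **factors** $(\mu,a)$ if $G\perp B$ under $\mu$ and, for some kernels $a_G$ and $a_B$,

$$a(x,x')=a_G\big(G(x),G(x')\big)\,a_B\big(B(x),B(x')\big).$$

**Lemma 1 (Factorizations become projections).** *For an irreducible kernel, the top eigenvalue of $A$ is simple and has a positive eigenfunction $\varphi$. Call the variable generated by $\{Ah/\varphi:h\in L^2(\mu)\}$ the **signal**. There are finite-dimensional random vectors $X_1,X_2,\dots$, constructed from $(\mu,a)$ alone, such that:*

1. *Together they are equivalent to the signal, and no nontrivial linear combination of the entries of one $X_k$ is constant.*
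2. *For every $(G,B)$ that factors $(\mu,a)$, there are orthogonal projections $E_k$ such that $E_kX_k$ is a function of $G$ and $E_k^\perp X_k$ is a function of $B$.*

*If $\varphi$ is constant, each $X_k$ is bounded.*

The reason is that an eigenfunction involving both factors is a combination of products of eigenfunctions with larger eigenvalues. Regressing on the earlier eigenfunctions removes all such products.

The auxiliary task supplies a suitable kernel, namely the Hellinger affinity between its outputs.

**Lemma 2 (Auxiliary tasks give a kernel).** *Fix $y$ and $i$. Let $\mu$ and $\mu'$ be the laws of $V_i$ and $\mathbf V_{-i}$ under $P_y$, and put*

$$a(v,v')=\int\sqrt{k_i^y(v,w)\,k_i^y(v',w)}\;\mu'(dw).$$

*Under (A2) and (A3), this is an irreducible kernel with signal $S_i^y$. For every splitting, $(G_i,B_i)$ factors $(\mu,a)$, and*

$$k_i^y(v_i,\mathbf v_{-i})=k^G(g_i,\mathbf g_{-i})\,k^B(b_i,\mathbf b_{-i}), \tag{2}$$

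*where $k^G$ and $k^B$ are the corresponding densities for $\mathbf G$ and $\mathbf B$.*

### 5.2 Gaussian Twins

Comparing two splittings is now a question about two projections.

**Lemma 3 (Noncommuting splits are Gaussian).** *Let $X$ be any random vector in $\mathbb R^d$. Let $E,F$ be orthogonal projections with $EX\perp E^\perp X$ and $FX\perp F^\perp X$. For $\theta\in(0,1)$, let $\Pi$ project orthogonally onto $\ker(EFE-\theta I)$, and put $J=E^\perp FE\,\Pi/\sqrt{\theta(1-\theta)}$. Then*

$$N=\Pi X,\qquad N'=J^\top X,\qquad R=(I-\Pi-JJ^\top)X$$

*are mutually independent and determine $X$. The vectors $N$ and $N'$ are Gaussian with equal covariances. If $EF\neq FE$, then $\Pi\ne0$ for some $\theta$.*

**Definition 2.** The proxies contain **Gaussian twins** if there is a splitting $(\mathbf N,(\mathbf N',\mathbf R))$ with the following properties.

1. $N_i$ and $N_i'$ are real sequences with the same index set.
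2. Under each $P_y$, the tuples $\mathbf N,\mathbf N',\mathbf R$ are mutually independent, and $\mathbf N,\mathbf N'$ are Gaussian with equal covariances.
3. Under some $P_y$, some $N_i$ is dependent on $\mathbf N_{-i}$.

Twins can be replaced by their sum and difference without changing any independence. Discrete proxies never contain them.

### 5.3 Prime Factorization

**Definition 3.** A **prime factorization** is a finite or countable family of nonconstant tuples $\mathbf C^l=(C_1^l,\dots,C_n^l)$ with the following properties.

1. The tuples are mutually independent given $Y$.
2. $(C_i^l)_l\equiv S_i$ for every $i$.
3. For every splitting $(\mathbf G,\mathbf B)$ there is an index set $\mathcal J$ such that, for all $i$,

$$G_i\wedge S_i\equiv(C_i^l)_{l\in\mathcal J},\qquad B_i\wedge S_i\equiv(C_i^l)_{l\notin\mathcal J}.$$

By the first two properties, every partition of the primes is a splitting. A prime factorization therefore lists all splittings, up to private noise.

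**Theorem 1 (Unique splitting).** *Under (A1)–(A3), a prime factorization exists if and only if the proxies contain no Gaussian twins. It is then unique up to the order of the primes and equivalence of their entries.*

In particular, the isolated part of each good component is a collection of primes, even if every proxy is ambiguous. What remains unknown is one bit per prime, saying whether it is good or bad. The proofs of all results are in Appendix A.

## 6 Certifying Stable Features

Suppose that some proxies, the **seeds**, are known to be good. A splitting is **consistent** if $G_i\equiv V_i$ for every seed. A **bad shift** for a splitting keeps the law of $Y$ and reweights each $P_y$ by a function of $\mathbf B$. These shifts realize every change in the law of $\mathbf B$ given $Y$ that is absolutely continuous with respect to training. They leave the law of $(Y,\mathbf G)$ unchanged.

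A prime **appears** in $V_i$ if $C_i^l$ is nonconstant. Let $\mathcal J^*$ index the primes that appear in a seed. Define

$$G_i^*=\begin{cases}V_i&\text{if $V_i$ is a seed,}\\ (C_i^l)_{l\in\mathcal J^*}&\text{otherwise,}\end{cases}\qquad\qquad B_i^*=(C_i^l)_{l\notin\mathcal J^*}.$$

**Theorem 2 (What one environment certifies).** *Assume (A1)–(A3) and no Gaussian twins.*

1. *For every consistent splitting, $\mathbf G^*$ is a function of $\mathbf G$. Hence $\Pr(Y\mid\mathbf G^*)$ is unchanged by its bad shifts.*
2. *$(\mathbf G^*,\mathbf B^*)$ is itself a consistent splitting. If $Y$ is nonconstant and $F$ is a function of $\mathbf S$ but not of $\mathbf G^*$, then one of its bad shifts changes $\Pr(Y\mid\mathbf G^*,F)$.*
3. *Let $(\mathbf G,\mathbf B)$ be consistent. If each prime in $\mathbf G$ appears in a seed and $Y\perp\mathbf V\mid\mathbf S$, then $\Pr(Y\mid\mathbf G^*)=\Pr(Y\mid\mathbf G)$.*

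The first two parts show that $\mathbf G^*$ is the largest feature set that is good in every consistent splitting. The third gives the oracle's predictor. A seed does not need to predict all of a prime in order to certify it.

## 7 Splitting with Dependent Hidden Variables

Hidden variables may cause one another, and then their components do not form a splitting. A product structure nevertheless survives in the *span* of the auxiliary task.

### 7.1 The Span of an Auxiliary Task

In this section we replace (A1)–(A3) by the following model for one proxy $V_A$ and one observed variable $Z$.

- **(B1) Separability.** The hidden variables $\mathbf U=(U_1,\dots,U_m)$ are finite-valued, and every configuration has positive probability. We have $V_A\equiv(V_A^{(1)},\dots,V_A^{(m)})$. Given $\mathbf U$, these components are independent with laws $K_j(\cdot\mid U_j)$.
- **(B2) Full rank.** $Z\perp V_A\mid\mathbf U$, and the laws of $Z$ given $\mathbf U=\mathbf u$ are linearly independent.
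- **(B3) Noise.** Each space $L_j=\operatorname{span}_u K_j(\cdot\mid u)$ is **connected**: if restricting measures to a set $D$ maps $L_j$ into itself, then this map is zero or the identity.

The variable $Z$ could be the collection of all other proxies. For a binary $U_j$, (B3) holds when the likelihood ratio of its component takes at least three values, because a disconnected plane of measures has only two. It also holds for dropout copies. In that case one of $D,D^c$ omits $\varnothing$, and restricting to it gives multiples of point masses, which are not in $L_j$ unless they vanish.

Let $L$ be the span of the observable measures $\Pr(V_A\in\cdot\,,Z\in D)$. We have

$$\Pr(V_A\in\cdot\,,Z\in D)=\sum_{\mathbf u}\Pr(\mathbf u)\Pr(Z\in D\mid\mathbf u)\bigotimes_jK_j(\cdot\mid u_j).$$

By (B1) and (B2), the coefficient vectors span all vectors indexed by $\mathbf u$. Therefore

$$L=L_1\otimes\cdots\otimes L_m. \tag{3}$$

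The dependence among the hidden variables has disappeared from (3).

Put $S_A=\Pr(Z\in\cdot\mid V_A)$. A **tensor splitting** is a pair $(G,B)$ of functions of $V_A$ that together determine $S_A$, and under which the image of $L$ is a tensor product $L_G\otimes L_B$. To apply Lemma 1 we need a reference measure that makes the two sides of *every* tensor splitting independent. The next lemma provides it.

**Lemma 4 (Lewis basis).** *Every $d$-dimensional space of finite signed measures has a basis $f_1\mu,\dots,f_d\mu$, where $\mu$ is a probability measure, $|f|=1$, and $\int ff^\top d\mu=I/d$. The measure $\mu$ is unique, and $f$ is unique up to an orthogonal matrix.*

### 7.2 Recovering the Components

**Theorem 3 (Unmixing without independence).** *Under (B1)–(B3), the law of $(V_A,Z)$ determines nonconstant features $C^1,\dots,C^r$ of $V_A$ with the following properties.*

1. *$(C^1,\dots,C^r)\equiv S_A$, and the image of $L$ under these features is a tensor product of $r$ spaces, each of dimension at least two. For every tensor splitting, $G\wedge S_A$ and $B\wedge S_A$ partition the features.*
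2. *In every model for this law that satisfies (B1) and (B2), each $C^l$ is a function of exactly one component. The features belonging to $V_A^{(j)}$ form a minimal sufficient statistic of that component for $U_j$.*
3. *If $\dim L_j$ is a prime number, exactly one feature belongs to $V_A^{(j)}$.*

Thus an ambiguous proxy is converted into proxies that each have a single hidden parent, with no loss of information about $\mathbf U$. The label then lets us recover the parents.

**Corollary 1 (The hidden variables are identified).** *Assume (B1)–(B3). Suppose that each $U_j$ has a prime number of states and that the laws $K_j(\cdot\mid u)$ are linearly independent. Suppose also that $Y\perp(V_A,Z)\mid\mathbf U$ and that the laws $\Pr(Y\mid\mathbf u)$ are pairwise distinct. Among such models, the law of $(V_A,Z,Y)$ determines $m$ and the law of $(U_1,\dots,U_m,Y,V_A)$, up to reordering the hidden variables and renaming their states.*

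If the law of $(\mathbf U,Y)$ is faithful to a causal DAG, that DAG is consequently identified up to Markov equivalence.

### 7.3 Suggested Overall Procedure

The proofs give the following population-level procedure for the setting of Theorem 2.

1. Within each class, predict the other proxies from each $V_i$, and form the kernel of Lemma 2.
2. Compute the blocks $X_k$ of Lemma 1 by regressing each eigenspace on the earlier ones.
3. Find the finest orthogonal decomposition that respects the blocks and whose parts are independent given $Y$. This is a linear problem, and its parts are the primes.
4. Predict $Y$ from the seeds and the primes that appear in them.

For dependent hidden variables, use the kernel $\langle f(x),f(x')\rangle^2$ from Lemma 4, and in step 3 keep the decompositions that are tensor splittings.

## 8 Examples

**Isolation can miss all label information.** Let $U_G\in\{0,1,2,3\}$ and $U_B\in\{0,1\}$ be independent given $Y$, with full support in every class. Let $U_G$ depend on $Y$, while $\Pr(U_G=0\mid Y)$ is constant. The seed $V_1$ is a dropout copy of $\mathbb 1[U_G=0]$. Each of $V_2,V_3$ is an arbitrary injective function of dropout copies of $U_G$ and $U_B$.

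Predicting $V_1$ from $V_2$ or $V_3$ extracts only a dropout copy of $\mathbb 1[U_G=0]$. The seed and the CIS features are therefore jointly independent of $Y$.

Here $S_i\equiv V_i$ for all $i$. The good component of $V_2$ has five values, so it cannot be a pair of nonconstant independent variables. It lies in one prime, and this prime appears in $V_1$ because the component is dependent on $V_1$. The same holds for $V_3$. Hence $\mathbf G^*\equiv\mathbf G$.

**A scrambled grid.** Let $V_A$ encode dropout copies of two dependent bits as nine arbitrary symbols. Evaluating $L$ at these symbols gives nine vectors in a four-dimensional space. Up to scale and a change of basis they are $e_a\otimes e_b$, with $a,b\in\{0,1,\varnothing\}$ and $e_\varnothing=e_0+e_1$. Three of them are linearly dependent exactly when they share a row or a column. The span thus reveals the $3\times3$ grid, as Theorem 3 predicts.

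**The noise assumptions cannot be dropped.** If $V_1=V_2$ is uniform on four points, then (A3) fails, and there are three incompatible ways to write it as two independent bits. If two hidden bits are measured through informative binary symmetric channels, then (B3) fails. The space $L$ consists of all measures on four points, and the same three encodings are all tensor splittings.

## 9 Discussion

Separability was introduced to ensure that an auxiliary task leaks no unstable information. Under the assumptions above it does much more: it makes the division of a proxy into indivisible components a property of the training distribution. Domain knowledge is needed only to say which components will shift.

**Relaxation of Assumptions.** Our results assume exact separability and a known population law. We give no finite-sample rates and no guarantees for approximately invertible mixing. Assumption (A2) excludes dropout copies of continuous variables, and Theorem 3 does not cover continuous hidden variables. The stability guarantee of Theorem 2 applies only to shifts that are absolutely continuous with respect to training.

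## A Deferred Proofs

### A.1 Proof of Lemma 1

*The top eigenfunction.* Since $a$ is bounded, $A$ is compact. Let $\lambda>0$ be its top eigenvalue and $h$ a corresponding eigenfunction. Since $a\ge0$, we have $\langle|h|,A|h|\rangle\ge\langle h,Ah\rangle$. Thus $|h|$, $h^+$ and $h^-$ all lie in the top eigenspace.

If a nonnegative element of this eigenspace has support $D$, then $a=0$ almost everywhere on $D^c\times D$. By irreducibility the element is zero or almost everywhere positive. Every top eigenfunction therefore has a strict constant sign, so no two are orthogonal and $\lambda$ is simple. Choose $\varphi>0$ with $\int\varphi^2d\mu=1$.

*Construction.* Put $\nu=\varphi^2\mu$, and define $Th=A(\varphi h)/(\lambda\varphi)$ on $L^2(\nu)$. This operator is unitarily equivalent to $A/\lambda$. Let $1=s_0>s_1>\cdots$ be its distinct positive eigenvalues, with finite-dimensional eigenspaces $H_k$. The space $H_0$ consists of the constants. Set

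$$\mathcal F_k=\sigma(H_0,\dots,H_k),\qquad W_k=\{h-\mathbb E_\nu[h\mid\mathcal F_{k-1}]:h\in H_k\}\quad(k\ge1).$$

Let $X_k$ list an orthonormal basis of $W_k$. Its entries are centered under $\nu$, so no nontrivial combination of them is constant. By induction, $X_1,\dots,X_k$ generate $\mathcal F_k$. The $H_k$ span the closure of the range of $T$, so all the $X_k$ together generate the signal. If $\varphi$ is constant, the eigenfunctions are bounded because $a$ is, and then so are the $X_k$.

*Projections.* Suppose that $(G,B)$ factors $(\mu,a)$. Then $A=A_G\otimes A_B$ on $L^2(G)\otimes L^2(B)$, and $A$ vanishes on the orthogonal complement. Since $\lambda$ is simple, so are the top eigenvalues of $A_G$ and $A_B$, and $\varphi=\varphi_G\varphi_B$. It follows that $G\perp B$ under $\nu$, and that $T=T_G\otimes T_B$ on the functions of $(G,B)$. Each of $T_G,T_B$ has the constants as its simple top eigenspace, with eigenvalue one.

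Write $H_k^G$ and $H_k^B$ for their eigenspaces with eigenvalue $s_k$, which may be zero. For $k\ge1$,

$$H_k=H_k^G\oplus H_k^B\oplus\bigoplus_{\substack{j,l\ge1\\ s_js_l=s_k}}H_j^G\otimes H_l^B .$$

In the last sum, $j,l<k$. Hence that sum is $\mathcal F_{k-1}$-measurable and contributes nothing to $W_k$. Moreover, $\mathcal F_{k-1}$ is generated by $\mathcal F_{k-1}^G=\sigma(H_j^G:j<k)$ and the analogous $\mathcal F_{k-1}^B$.

For $h\in H_k^G$, independence gives $\mathbb E_\nu[h\mid\mathcal F_{k-1}]=\mathbb E_\nu[h\mid\mathcal F_{k-1}^G]$, so the residual of $h$ is a function of $G$. The same holds for $B$. Thus $W_k=W_k^G\oplus W_k^B$, where the summands consist of centered functions of $G$ and of $B$ and are therefore orthogonal. Take $E_k$ to be the matrix of the projection onto $W_k^G$. ∎

### A.2 Proof of Lemma 2

Work under $P_y$ and write $k=k_i^y$. The vector $h_v=\sqrt{k(v,\cdot)}$ has unit norm in $L^2(\mu')$, and $a(v,v')=\langle h_v,h_{v'}\rangle$. Thus $a$ is a kernel.

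Suppose that $a=0$ almost everywhere on $D\times D^c$. Then the functions $\int_Dh_v\,d\mu$ and $\int_{D^c}h_v\,d\mu$ are nonnegative and orthogonal. If $D'$ is the support of the first, then $k$ vanishes almost everywhere on $D\times D'^c$ and on $D^c\times D'$. This gives $\mathbb 1_D(V_i)=\mathbb 1_{D'}(\mathbf V_{-i})$, so $D$ is trivial by (A3). Hence $a$ is irreducible.

We have $A=QQ^*$, where $Qg(v)=\langle h_v,g\rangle$. The ranges of $A$ and $Q$ have the same closure, so the signal is equivalent to $h_v/\varphi(v)$. This vector determines $h_v$ by normalization. Conversely, $\varphi$ lies in the range of $Q$ and so is a function of $h_v$. The signal is therefore equivalent to $h_v$, that is, to $S_i^y$.

Now take a splitting and put $O_j=(G_j,B_j)$. For $j\ne i$, the relation $V_j\perp\mathbf V_{-j}\mid O_j$ allows us to replace $V_j$ by $O_j$ in the conditional law of $V_i$, whatever functions of the remaining proxies are also conditioned on. Doing this for each $j$ in turn gives $V_i\perp\mathbf V_{-i}\mid\mathbf O_{-i}$. Together with $V_i\perp\mathbf V_{-i}\mid O_i$, this yields

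$$P_y(V_i\in D,\mathbf V_{-i}\in D')=\mathbb E\big[P_y(D\mid O_i)\,P_y(D'\mid\mathbf O_{-i})\big].$$

So $k$ equals the density of $(O_i,\mathbf O_{-i})$ relative to its marginals. Since $\mathbf G\perp\mathbf B$, that density is $k^Gk^B$, which proves (2). Integrating over the independent variables $\mathbf G_{-i}$ and $\mathbf B_{-i}$ gives $a=a_Ga_B$. ∎

### A.3 Proof of Lemma 3

Put $C=E^\perp FE$. Then $C^\top C=EFE-(EFE)^2$. If $E$ and $F$ do not commute, then $C\ne0$, so $EFE$ has an eigenvalue in $(0,1)$.

The same identity gives $J^\top J=\Pi$ and $\operatorname{ran}\Pi\subseteq\operatorname{ran}C^\top$. The ranges of $\Pi$ and $J$ lie in those of $E$ and $E^\perp$, respectively. Hence $\Pi$, $JJ^\top$ and $I-\Pi-JJ^\top$ are mutually orthogonal projections, and $X=N+JN'+R$.

Reweight the law of $X$ by $e^{-|x|^2}$. This weight factors across every orthogonal decomposition, so both independence assumptions are preserved. The reweighted law has a log moment generating function $\psi$ that is smooth on $\mathbb R^d$. Let $H$ be its Hessian.

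From $\psi(w)=\psi(Ew)+\psi(E^\perp w)$ we see that $H(w)$ commutes with $E$, and that

$$H(w)E=H(Ew)E,\qquad H(w)E^\perp=H(E^\perp w)E^\perp .$$

Likewise, $H(w)$ commutes with $F$. It therefore commutes with $C,\Pi,J$ and their transposes. Since $C=E^\perp C=CE$,

$$H(w)C=H(E^\perp w)C=C\,H(E^\perp w)E=C\,H(0)E=H(0)C .$$

Transposing gives $H(w)C^\top=H(0)C^\top$.

The Hessian is block diagonal for the three projections above, so $N,N',R$ are independent under the reweighted law. It is constant on $\operatorname{ran}\Pi$ and on $\operatorname{ran}J$, so $N$ and $N'$ are Gaussian. Their covariances agree because $J^\top H(0)J=\Pi H(0)\Pi$.

Finally, undo the reweighting. Since $|X|^2=|N|^2+|N'|^2+|R|^2$, independence is preserved. A Gaussian law with covariance $\Sigma$, multiplied by $e^{|x|^2}$, has an exponential-quadratic density on its affine support. If this measure is finite, it normalizes to a Gaussian whose covariance depends only on $\Sigma$. The claim follows. ∎

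### A.4 Proof of Theorem 1

Apply Lemmas 1 and 2 for every $y$ and $i$. This gives countably many blocks $X_t$, indexed by $t=(y,i,k)$. The blocks of proxy $i$ together are equivalent to $S_i$.

Each splitting gives a block-diagonal projection $E=\bigoplus_tE_t$. The vector $E_tX_t$ is a function of $G_i$, and $E_t^\perp X_t$ is a function of $B_i$. By (A1), these statements hold in all classes. Hence $EX\perp E^\perp X$ under every $P_y$, and (1) gives

$$G_i\wedge S_i\equiv(E_tX_t)_{t\text{ of proxy }i},\qquad B_i\wedge S_i\equiv(E_t^\perp X_t)_{t\text{ of proxy }i}. \tag{4}$$

*Without twins, the projections commute.* Suppose that two splittings give projections $E,F$ that fail to commute on a block $t_0=(y,i,k)$. Choose $\theta$ with $\Pi_{t_0}\ne0$. Apply Lemma 3, with this $\theta$, to every finite collection of blocks and in every class.

The matrices $\Pi$ and $J$ are block diagonal and do not depend on the class. We obtain tuples $\mathbf N,\mathbf N',\mathbf R$ with $(N_j,N_j',R_j)\equiv S_j$ for every $j$. They form a splitting and satisfy the first two conditions of Definition 2.

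If $N_i\perp\mathbf N_{-i}$ under $P_y$, then (2) shows that $S_i^y$ is a function of $(N_i',R_i)$. It is then independent of $N_i$. But $\Pi_{t_0}X_{t_0}$ is a nonconstant function of both $S_i^y$ and $N_i$. So the third condition also holds, and the proxies contain twins.

*Commuting projections give primes.* Decompose each block into the joint eigenspaces of the projections of all splittings. Each nonzero eigenspace has a *pattern*, which assigns to every splitting its eigenvalue, zero or one. Only countably many patterns occur.

For a pattern $l$, let $C_i^l$ collect the projections of the blocks of proxy $i$ onto the eigenspaces with that pattern. Each $\mathbf C^l$ is nonconstant, and $(C_i^l)_l\equiv S_i$. Equation (4) gives the third property of Definition 3.

Any finite set of two or more patterns is divided into two nonempty groups by some splitting, and these groups are independent given $Y$. Induction on the size of the set gives mutual independence.

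*Uniqueness.* Take two prime factorizations. A prime of either one, set against the remaining primes, is a splitting. It is therefore a collection of primes of the other factorization. Since primes are independent and nonconstant, every such collection has exactly one member.

*Twins rule out a prime factorization.* Suppose that both twins and a prime factorization exist. Choose $y$ and $i$ as in the third condition of Definition 2. By Gaussianity, some coordinate of $\mathbf N_{-i}$ has a nonconstant conditional mean given $N_i$. This is also its conditional mean given $V_i$, so it is a function of $S_i$. Hence some nonconstant entry $C_i^l$ is a function $h(N_i)$.

Equal covariances make $(\mathbf N+\mathbf N',(\mathbf N-\mathbf N',\mathbf R))$ a splitting too. So $h(N_i)$ is a function of $N_i+N_i'$ or of $(N_i-N_i',R_i)$.

Center $N_i$ and $N_i'$ under $P_y$. Exchanging $N_i$ with $\pm N_i'$ preserves the law of $(N_i,N_i',R_i)$ and fixes $(N_i\pm N_i',R_i)$. For one choice of sign, therefore, $h(N_i)=h(\pm N_i')$ almost surely. The two sides are independent, so $h(N_i)$ is constant. This is a contradiction. ∎

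### A.5 Proof of Theorem 2

*Part 1.* In a consistent splitting, the entry $B_i$ of a seed is both a function of $G_i$ and independent of it, so it is constant. Every prime that appears in a seed therefore lies on the good side. Hence $\mathbf G^*$ is a function of $\mathbf G$.

*Part 2.* Work under any $P_y$. The primes in $\mathcal J^*$ are independent of $\mathbf B^*$, and their entry at each seed is equivalent to $S_i$. Replace these entries by $V_i$, one seed at a time.

At each step, $B_i^*$ is constant, so $\mathbf B^*$ and the other entries of the current tuple are functions of $\mathbf V_{-i}$. Since $V_i\perp\mathbf V_{-i}\mid S_i$, the proxy $V_i$ is independent of $\mathbf B^*$ given the current tuple. The replacement thus preserves independence. Also $(G_i^*,B_i^*)$ determines $S_i$, so we have a consistent splitting.

Now let $F$ be as stated. It is a function of $(\mathbf G^*,\mathbf B^*)$. If $(\mathbf G^*,F)\perp\mathbf B^*$ under $P_y$, then for bounded $h$,

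$$h(F)=\mathbb E[h(F)\mid\mathbf G^*,\mathbf B^*]=\mathbb E[h(F)\mid\mathbf G^*],$$

which is excluded by the hypothesis and (A1). So some event $D$ determined by $\mathbf B^*$ has nonconstant $P_y(D\mid\mathbf G^*,F)$.

Reweight class $y$ alone by $1+\mathbb 1_D-P_y(D)$. The posterior odds of $y$ against another class are finite and positive by (A1). They are multiplied by $1+P_y(D\mid\mathbf G^*,F)-P_y(D)$, which is not almost surely one.

*Part 3.* Fix a class $y_0$. Since $Y\perp\mathbf V\mid\mathbf S$, each likelihood ratio $\ell_y=dP_y/dP_{y_0}$ is a function of the primes. The likelihood ratio of $\mathbf G$ is $\mathbb E_{y_0}[\ell_y\mid\mathbf G]$. By (1), it is a function of the primes in $\mathbf G$, and hence of $\mathbf G^*$. Therefore $\Pr(Y\mid\mathbf G)$ is a function of $\mathbf G^*$. Part 1 completes the proof. ∎

### A.6 Proof of Lemma 4

Write a basis as $p\pi$, where $\pi$ is a probability measure and the vector $p$ is almost everywhere nonzero. The map $M\mapsto\int|Mp|\,d\pi$ is a norm on $d\times d$ matrices. Maximize $\det M$ on its unit sphere, and replace $p$ by $Mp$.

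The function $\log\det M-d\log\int|Mp|\,d\pi$ is now maximal at $I$. Differentiating there gives $\int pp^\top/|p|\,d\pi=I/d$. Take $\mu=|p|\pi$ and $f=p/|p|$.

For uniqueness, suppose that $p\pi$ and $Mp\pi$ are both such bases. By polar decomposition we may assume that $M$ is symmetric and positive definite. Then

$$1=\int|Mp|\,d\pi\ge\int\frac{\langle Mp,p\rangle}{|p|}\,d\pi=\frac{\operatorname{tr}M}{d}.$$

Exchanging the bases gives $\operatorname{tr}M^{-1}\le d$. Since $s+1/s\ge2$ with equality only at $s=1$, we obtain $M=I$. ∎

### A.7 Proof of Theorem 3

Let $f\mu=p\pi$ be a Lewis basis of $L$, where $\pi$ is the law of $V_A$. The entries of $p$ span the functions $\Pr(Z\in D\mid V_A)$. Thus $p\equiv S_A$, and their span contains the constant one. It follows that $\mu$ and $\pi$ have the same null sets, and that the line through $f$ is equivalent to $S_A$.

Put $a(x,x')=\langle f(x),f(x')\rangle^2$. This is a kernel on $\mu$, with $A1=1/d$. The range of $A$ is spanned by the entries of $ff^\top$, which generate the line through $f$.

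*Tensor splittings factor the kernel.* For a tensor splitting, $p$ is a function of $(G,B)$. The image of $f\mu$ is therefore a Lewis basis of $L_G\otimes L_B$. So is the tensor product of Lewis bases of $L_G$ and $L_B$.

By uniqueness, $G\perp B$ under $\mu$, and $f=f_G\otimes f_B$ up to an orthogonal matrix. Hence $(G,B)$ factors $(\mu,a)$. The same argument applies to the $m$ factors in (3).

*Irreducibility.* Let $f_j\mu_j$ be a Lewis basis of $L_j$, with kernel $a_j$. Suppose that $a_j$ vanishes almost everywhere on $D\times D^c$. The positive semidefinite matrices $\int_Df_jf_j^\top d\mu_j$ and $\int_{D^c}f_jf_j^\top d\mu_j$ then have a product of trace zero, so their ranges are orthogonal. Consequently $\mathbb 1_Df_j=\Pi f_j$ for a fixed projection $\Pi$. Restriction to $D$ preserves $L_j$, and (B3) makes $D$ trivial.

By Lemma 1, each $A_j$ has a simple top eigenvalue with a positive eigenfunction. That eigenfunction is constant, because the constants form a positive eigenfunction and cannot be orthogonal to it. So $A=\bigotimes_jA_j$ also has the constants as its simple top eigenspace.

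If $a$ vanished on $D\times D^c$, then $\mathbb 1_D$ would be a top eigenfunction. Thus $a$ is irreducible, $\varphi=1$, and the signal is $S_A$.

*Part 1.* Lemma 1 gives bounded blocks $X_k$, and there are finitely many because $A$ has finite rank. A bounded Gaussian vector is constant. Lemma 3, applied under $\mu$, therefore shows that the projections of all tensor splittings commute.

The pattern construction of Section A.4 now gives nonconstant features $C^1,\dots,C^r$. They are independent under $\mu$, jointly equivalent to $S_A$, and partitioned by every tensor splitting. Any two of them are separated by some tensor splitting. The construction uses only $L$.

Let $\mathcal L$ be the span of the entries of $f$. For an index set $\mathcal K$, put $\mathcal L^{\mathcal K}=\mathbb E_\mu[\mathcal L\mid(C^l)_{l\in\mathcal K}]$.

For a tensor splitting, $\mathcal L=\mathcal L_G\otimes\mathcal L_B$, where the factors are spanned by the entries of $f_G$ and $f_B$. Each factor contains a function of nonzero mean, because $L$ contains a probability measure. Hence $\mathcal L_G=\mathbb E_\mu[\mathcal L\mid G]$. By (1), this space is $\mathcal L^{\mathcal J}$, where $\mathcal J$ indexes the features in $G$. Likewise $\mathcal L_B=\mathcal L^{\mathcal J^c}$.

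Conditioning on the features in $\mathcal K$ gives

$$\mathcal L^{\mathcal K}=\mathcal L^{\mathcal K\cap\mathcal J}\otimes\mathcal L^{\mathcal K\setminus\mathcal J}.$$

By induction, $\mathcal L^{\mathcal K}=\bigotimes_{l\in\mathcal K}\mathcal L^{\{l\}}$. Since the features are independent under $\mu$, this gives the tensor decomposition of $L$.

If some $\mathcal L^{\{l\}}$ had dimension one, the line through $f$ would be a function of the other features. So would $C^l$, contradicting independence. Every factor therefore has dimension at least two.

*Part 2.* In any model satisfying (B1) and (B2), equation (3) holds. Each component, set against the others, is thus a tensor splitting. Moreover $f=\bigotimes_jf_j$ up to an orthogonal matrix, and the components are independent under $\mu$.

Let $M_j$ be the line through $f_j(V_A^{(j)})$. It is equivalent to the vector of likelihoods for $U_j$ up to scale, so it is a minimal sufficient statistic. We have $S_A\equiv(M_1,\dots,M_m)$, and (1) gives $V_A^{(j)}\wedge S_A\equiv M_j$.

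By Part 1, each $M_j$ is a collection of features. These collections are disjoint by independence, and they exhaust the features because they generate $S_A$.

*Part 3.* The dimension of $L_j$ is the product of the dimensions $\dim\mathcal L^{\{l\}}\ge2$ over the features in $M_j$. If it is a prime number, there is exactly one such feature. ∎

### A.8 Proof of Corollary 1

Let $\beta_{\mathbf u}$ be the law of $V_A$ given $\mathbf U=\mathbf u$. These laws form a basis of $L$. For bounded $h$, define the observable measure

$$\Lambda_yh=\mathbb E\big[h(Z)\,\mathbb 1_{Y=y};\,V_A\in\cdot\,\big]=\sum_{\mathbf u}\Pr(\mathbf u)\Pr(y\mid\mathbf u)\,\mathbb E[h(Z)\mid\mathbf u]\,\beta_{\mathbf u},$$

and put $\Lambda=\sum_y\Lambda_y$. By (B2), $\Lambda$ maps onto $L$. There is consequently a unique operator $T_y$ on $L$ with $T_y\Lambda=\Lambda_y$, namely the one given by $T_y\beta_{\mathbf u}=\Pr(y\mid\mathbf u)\beta_{\mathbf u}$.

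The laws $\Pr(Y\mid\mathbf u)$ are distinct, so the joint eigenspaces of the $T_y$ are one-dimensional. Normalizing to total mass one recovers each $\beta_{\mathbf u}$, and its eigenvalues give $\Pr(Y\mid\mathbf u)$. Expanding the law of $V_A$ in this basis recovers $\Pr(\mathbf u)$. This identifies the hidden configurations as an unstructured set.

By Theorem 3, $r=m$, and after reordering, $C^j$ is a sufficient statistic of $V_A^{(j)}$ for $U_j$. Its law under $\beta_{\mathbf u}$ depends only on $u_j$, and is different for different $u_j$. Two configurations therefore agree in coordinate $j$ exactly when they give $C^j$ the same law. This recovers each $U_j$ up to the names of its states. ∎
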